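\documentclass[a4paper,12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\xs}{x_\star}
\newcommand{\tin}{\theta^{\rm in}}
\newcommand{\ind}[1]{{\bf 1}_{#1}}
\newcommand{\hyp}[1]{($\mathcal H$-#1)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Warm starts can trap neural network regression\\ for Bermudan option pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the neural network version of the Longstaff--Schwartz algorithm, training at one exercise date is often started from the parameters found at the following date. We prove that this warm start can lose almost the whole price, however wide the network and however many paths are used. We consider a scalar state, one hidden layer of leaky ReLU neurons, small payoffs, and plain stochastic gradient descent with small steps on the in-the-money paths. If the in-the-money region at the late dates is a point or a very short interval, the accumulated noise of the cash flows moves the kinks of all the neurons there. At early dates whose in-the-money region lies elsewhere, training with a bounded sum of squared steps then returns an affine function. In a five-state example, wide networks initialised afresh at each date recover the price, whereas the warm start returns an arbitrarily small fraction of it. With $N$ large enough, this happens for $N$ dates at every width for an initialisation with evenly spread kinks, and at every width up to $e^{cN}$ for Glorot's initialisation. For the former, we find the critical amount of noise up to a constant factor. The failure also occurs in the Black--Scholes model, for an option that depends on the training budget.

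\medskip\noindent\textbf{Key words}: Bermudan options, regression methods, neural networks, stochastic gradient descent, warm start.
\end{abstract}

\section{Introduction}

The algorithm of Longstaff and Schwartz \cite{LS} prices a Bermudan option through a backward sequence of regressions. Lapeyre and Lelong \cite{LL} carry out these regressions with neural networks, and prove convergence when each least squares problem is solved exactly. Their implementation trains a single network on the in-the-money paths, starting at each date from the parameters obtained at the following one. They observe that one pass over the data is enough after the first fit, and attribute this to the small change of the continuation value between dates. The same warm start is used in \cite{BCJ}.

One would like to extend the convergence theorem to this procedure, by taking the width, the number of paths and the training time large. We show that for plain stochastic gradient descent this is impossible without further assumptions on the model or on the step sizes. The obstruction does not come from the variation of the continuation value. It comes from the noise of the cash flows, whose effect on the hidden layer accumulates from date to date.

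The error analyses of \cite{CLP,Eg,KKT,Za} assume that the empirical risk is minimised, exactly or approximately, and the lower bounds of \cite{GY} concern the number of paths needed by a linear basis. In \cite{HKRT}, the hidden layer is frozen, so that training is a linear problem. These results do not address the effect studied here.

In machine learning, the harm done by warm starts has been documented experimentally \cite{AA,Do}, and \cite{Jo} relates it to invariant sets of the training dynamics. The closest rigorous results that we know concern a single regression. Holzm\"uller and Steinwart \cite{HS} show, for suitable scalar data, that kinks initialised at the origin stay near it, so that the network only performs linear regression on each side. Boursier and Flammarion \cite{BF} obtain a similar failure from a small initialisation. Our trap is of the kind found in \cite{HS}. What we add is that the warm start \emph{leads} the network into it, uniformly in the width, from initialisations that would have solved the problem. The tendency of gradient noise to simplify networks is known from \cite{BGVV,LWA,CKYG}. We need a global version that controls every neuron, including those whose kink crosses the data. This is Lemma~\ref{lem:collapse}, which holds for every sequence of bounded labels.

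Our framework is the following. The exercise dates are $0<T_1<\dots<T_N$. The state $(X_n)_{1\le n\le N}$ is a real Markov chain, and the discounted payoff at $T_n$ is $Z_n=\phi_n(X_n)\ge0$. The price is $U_0=\sup_\tau\E[Z_\tau]$, where $\tau$ runs over the stopping times with values in $\{1,\dots,N\}$.

Sections~\ref{sec:nn} and~\ref{sec:algo} describe the networks and the algorithm. Section~\ref{sec:main} proves that, in a class of models, the warm started algorithm reduces to regression on $\{1,x\}$ at the early dates. Section~\ref{sec:ex} draws the consequences for prices.

\section{Preliminaries on neural networks}\label{sec:nn}

Fix $\lambda\in(0,1)$ and let $\sigma(z)=\max(z,\lambda z)$. The experiments of \cite{LL} use $\lambda=0.3$. We give $\sigma'(0)$ any value in $[\lambda,1]$, so that $\sigma(z)=\sigma'(z)z$ for all $z$. With $\bar x=(x,1)$, a network of width $p$ is
\[
\Phi(x;\theta)=c+\sum_{j=1}^p a_j\,\sigma(u_j\cdot\bar x),\qquad
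\theta=(c,\theta_1,\dots,\theta_p),\quad \theta_j=(a_j,u_j),\quad u_j=(w_j,b_j).
\]
The \emph{kink} of neuron $j$ is the point $-b_j/w_j$. Norms are Euclidean.

A gradient step of size $\eta$ on the observation $(x,y)$ computes $h=\eta\,(y-\Phi(x;\theta))$ and makes the simultaneous updates
\begin{equation}\label{eq:sgd}
c\leftarrow c+h,\qquad a_j\leftarrow a_j+h\,\sigma(u_j\cdot\bar x),\qquad
u_j\leftarrow u_j+h\,a_j\,\sigma'(u_j\cdot\bar x)\,\bar x .
\end{equation}
In a sequence of steps, step $k$ uses $(x_k,y_k,\eta_k)$, produces $h_k$, and takes $\theta^k$ to $\theta^{k+1}$. A \emph{schedule} is a finite deterministic sequence of positive step sizes. It is \emph{$\gamma$-long} if it ends with a block of steps, each at most $1/\gamma$, whose sum is at least $\gamma$. If $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$, every long enough initial segment of $(\eta_k)$ is $\gamma$-long.

In the examples, we start from $c=0$ and $\theta_j=\hat\theta_j/\sqrt{p+1}$. The $\hat\theta_j$ are independent copies of a vector $(\hat a,\hat w,\hat b)$ with independent entries, which follows one of two laws.
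\begin{itemize}
\item[(G)] $\hat a$ and $\hat w$ are uniform on $[-\sqrt6,\sqrt6]$, and $\hat b=0$. This is Glorot's initialisation \cite{GB}.
\item[(U)] $\hat a$ and $\hat b$ are uniform on $[-1,1]$, and $\hat w$ is uniform on $\{-1,1\}$. The kinks are then uniform on $[-1,1]$.
\end{itemize}

\section{The algorithm}\label{sec:algo}

Draw $M$ independent paths, which serve at all dates, and set $Y^{(m)}=Z_N^{(m)}$. For $n=N-1,\dots,1$, let $I_n=\{m:Z_n^{(m)}>0\}$. If $I_n$ is not empty, proceed as follows.
\begin{enumerate}
\item Run \eqref{eq:sgd} with a schedule $(\eta_{n,k})_k$. Each step uses $(X_n^{(m)},Y^{(m)})$ for a new index $m$ drawn uniformly from $I_n$. Call the resulting network $\Phi_n$.
\item For each $m\in I_n$ with $Z_n^{(m)}\ge\Phi_n(X_n^{(m)})$, replace $Y^{(m)}$ by $Z_n^{(m)}$.
\end{enumerate}
The output is $\frac1M\sum_mY^{(m)}$. With a \emph{warm start}, the first fit starts from a parameter $\tin$ and each other fit starts where the previous one ended. We then denote the output by $U^{\rm warm}$. With a \emph{cold start}, each fit starts from a new random initialisation, and the output is $U^{\rm cold}$.

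\begin{remark}
The numbers of steps are arbitrary, so any number of epochs is allowed. The reuse of the paths, the restriction to in-the-money paths and the warm start are as in \cite{LL}. The optimiser differs: \cite{LL} uses ADAM, which our results do not cover.
\end{remark}

\section{Degeneracy of the warm started algorithm}\label{sec:main}

\subsection{Notation and main result}

Fix a compact interval $J$, a point $\xs\notin J$, an integer $n_0\ge1$, and numbers $q\in(0,1)$ and $B\ge1$. The dates $1,\dots,n_0$ are called \emph{early}, and the dates $n_0+1,\dots,N-1$ are called \emph{late}. The late dates are trained first. Put
\[
\rho=|\bar x_\star|\ge1,\qquad e=\bar x_\star/\rho,\qquad e^\perp=(1,-\xs)/\rho .
\]
A neuron with $u_j$ parallel to $e^\perp$ has its kink at $\xs$. We use the following assumptions, in which $\eps>0$, $\omega\ge0$ and $R\ge2$.
\begin{itemize}
\item[\hyp1] For every $n$, $0\le Z_n\le\eps$ and $\P(Z_n>0)>0$.
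\item[\hyp2] At each early date, conditionally on $Z_n>0$, the state $X_n$ lies in $J$ and has variance at least $q$.
\item[\hyp3] At each late date, conditionally on $Z_n>0$, we have $|X_n-\xs|\le\omega$, and each of the events
\[
\{Z_l=0\text{ for all }l>n\},\qquad \{Z_N\ge q\eps\text{ and }Z_l\notin(0,q\eps)\text{ for all }l>n\}
\]
has probability at least $q$.
\item[\hyp4] At each early date, $\sum_k\eta_{n,k}^2\le1$.
\item[\hyp5] With $s_j=u_j^{\rm in}\cdot e^\perp$, we have $|\tin|^2\le B$, $\sum_js_j^2\ge1/B$, and $0<|\tin_j|\le R|s_j|$ for all $j$.
\end{itemize}
The two events in \hyp3 make the cash flows noisy whatever the later exercise decisions. Assumption \hyp4 does not limit the training time $\sum_k\eta_{n,k}$. Finally, let
\[
V=\sum_{n\text{ late}}\sum_k\eta_{n,k}^2,\qquad H=1+\sum_{n\text{ late}}\sum_k\eta_{n,k},
\]
and let $\ell_n$ be the least squares line of the training data at the early date $n$.

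\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$. There are positive constants $\eta_\star,\eps_\star,C_\star$, depending only on $\lambda,J,\xs,n_0,q,B,\delta$, with the following property. Assume \hyp1--\hyp5 with $\eps\le\eps_\star$, assume that all steps are at most $\eta_\star$, and assume that
\begin{equation}\label{eq:cond}
\eps^2V\ge C_\star\log R,\qquad \omega H\le\frac{\eps}{C_\star R^2}.
\end{equation}
Then, for every width $p$ and every $M\ge M_0$, the warm started algorithm satisfies the following with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] The networks $\Phi_1,\dots,\Phi_{n_0}$ are affine on $J$.
\item[(ii)] If the early schedules are $\gamma$-long, then $\sup_J|\Phi_n-\ell_n|\le C_\star/\sqrt\gamma$ for $n\le n_0$.
\end{enumerate}
The number $M_0$ depends only on $\delta$, $q$ and the law of $(X,Z)$.
\end{theorem}

\begin{remark}
The sum $V$ can be large because there are many dates, or because the first fit is run for many epochs with a constant step. The second condition in \eqref{eq:cond} is void when $\omega=0$. The parameter $\tin$ is arbitrary within \hyp5: it may already represent the continuation value at date $1$ exactly.
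\end{remark}

\subsection{Collapse of the hidden layer}

Gradient flow preserves $a_j^2-|u_j|^2$ \cite{DHL}, and discrete steps break this conservation law \cite{Ku}. When all inputs are close to $\xs$, we turn this defect into a contraction.

\begin{lemma}\label{lem:collapse}
There is $C=C(B,\xs)$ such that the following holds. Consider any finite sequence of steps with $|\theta^0|^2\le B$, $|x_k-\xs|\le\omega$, $|y_k|\le1$ and $\eta_k\le1/C$. Put $H=1+\sum_k\eta_k$ and $D_k=\sum_{l<k}h_l^2$, and assume that $\omega H\le1/C$. Then, for all $j$ and $k$, we have $|c^k|\le C$, $|h_k|\le\min(C\eta_k,1/(2\rho))$ and
\begin{equation}\label{eq:collapse}
\big|\theta_j^k-\big(0,(u_j^0\cdot e^\perp)e^\perp\big)\big|\le C\,|\theta_j^0|\Big(\exp(-\lambda^2D_k/3)+\sqrt{\omega H}\Big).
\end{equation}
\end{lemma}

\begin{proof}
We prove by induction on $k$ that
\begin{equation}\label{eq:boot}
|c^l|\le\Lambda\quad\text{and}\quad|\theta_j^l|\le A|\theta_j^0|\qquad\text{for all $j$ and all }l\le k.
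\end{equation}
The constants $\Lambda\ge\sqrt B$ and $A\ge1$ are chosen in Step~3, as functions of $B$ and $\rho$. Under \eqref{eq:boot}, we have $|h_l|\le C'\eta_l$ for $l\le k$, with $C'=1+\Lambda+(\rho+1)A^2B$. We take $C$ so large that $\rho|h_l|\le1/2$ and $\chi:=(A^2C'\omega H)^{1/2}\le1$. Note that $\omega A^2\le\chi^2$ and $\omega A^2\sum_{l\le k}|h_l|\le\chi^2$. In this proof, the constants implied by $O(\cdot)$ are absolute.

\emph{Step 1: a dissipated quantity.} Fix a nonzero neuron. Given the $h_l$, its update is positively homogeneous, so we normalise its initial norm to $1$. Write its value at time $l$ as $(a_l,\,z_le+v_le^\perp)$, and set
\[
P_l=a_l+z_l,\qquad Q_l=a_l-z_l,\qquad t_l=\kappa_l\rho h_l,
\]
where $\kappa_l\in[\lambda,1]$ is the slope $\sigma'$ used by the neuron at step $l$. Since $|\bar x_l-\rho e|\le\omega$, the update \eqref{eq:sgd} gives, for $l\le k$,
\begin{equation}\label{eq:PQ}
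P_{l+1}=(1+t_l)P_l+O(\omega A|h_l|),\qquad Q_{l+1}=(1-t_l)Q_l+O(\omega A|h_l|),
\end{equation}
and $|v_{l+1}-v_l|\le\omega A|h_l|$. Hence $P_{l+1}Q_{l+1}=(1-t_l^2)P_lQ_l+O(\omega A^2|h_l|)$. As $\lambda^2h_l^2\le t_l^2\le1/4$, we obtain, for $l\le k+1$,
\begin{equation}\label{eq:inv}
|a_l^2-z_l^2|\le\exp(-\lambda^2D_l)+O(\chi^2),\qquad |v_l-v_0|\le\chi^2 .
\end{equation}

\emph{Step 2: from the product to its factors.} Call a time $l\le k$ \emph{critical} if $|z_l|\le|a_l|/2+2\omega A$. At a critical time, $a_l^2\le2|a_l^2-z_l^2|+16\omega^2A^2$. By \eqref{eq:inv},
\begin{equation}\label{eq:crit}
|P_l|+|Q_l|=O\big(\exp(-\lambda^2D_l/2)+\chi\big).
\end{equation}
By \eqref{eq:PQ}, this bound also holds one step after a critical time. It clearly holds at time $0$.

At a noncritical time, $\kappa_l=\sigma'(z_l)$ and $|z_{l+1}-z_l|\le|a_l|/2+\omega A<|z_l|$, so $z$ keeps its sign. Let $i\le k+1$. Let $l$ be the successor of the last critical time before $i$, or $0$ if there is none. The steps $l,\dots,i-1$ then use one and the same slope $\kappa$. The $h$'s are the increments of the output bias $c$, and $\log(1+t)\le t-t^2/3$ for $|t|\le1/2$. Therefore, for $l\le l'\le i$,
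\[
0<\prod_{l'\le r<i}(1\pm t_r)\le\exp\Big(\pm\kappa\rho\,(c^i-c^{l'})-\lambda^2(D_i-D_{l'})/3\Big).
\]
We solve \eqref{eq:PQ} from time $l$ and use \eqref{eq:crit}. With an absolute constant $C_0$, this gives
\begin{equation}\label{eq:factors}
\begin{aligned}
|P_i|&\le C_0\exp\Big(\rho\max_{l'\le i}(c^i-c^{l'})\Big)\big(\exp(-\lambda^2D_i/3)+\chi\big),\\
|Q_i|&\le C_0\exp\Big(\rho\max_{l'\le i}(c^{l'}-c^i)\Big)\big(\exp(-\lambda^2D_i/3)+\chi\big).
\end{aligned}
\end{equation}

\emph{Step 3: the output bias stays bounded.} Set
\[
\Lambda=2+B\big(1+\rho\,C_0^2\exp(2\rho)\big),\qquad A=2+2C_0\exp(2\rho\Lambda).
\]
Suppose that $c^k\ge\Lambda-1$. Then \eqref{eq:factors} gives $|Q_k|\le2C_0\exp(\rho)$. The output of the normalised neuron at $\xs$ is
\[
\rho\,\sigma'(z_k)\,(P_k^2-Q_k^2)/4\ge-\rho\,C_0^2\exp(2\rho).
\]
We multiply by $|\theta_j^0|^2$ and sum over $j$. Since the network is $A^2B$-Lipschitz and $\omega A^2\le1$, we get $\Phi(x_k;\theta^k)\ge1\ge y_k$. Thus $h_k\le0$. In the same way, the bound on $P_k$ shows that $h_k\ge0$ if $c^k\le1-\Lambda$. As $|h_k|\le1/2$, we have $|c^{k+1}|\le\Lambda$ in all cases.

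Since $|a_i|+|z_i|=\max(|P_i|,|Q_i|)$, the bounds \eqref{eq:inv} and \eqref{eq:factors} now give \eqref{eq:boot} at time $k+1$. They also give \eqref{eq:collapse}.
\end{proof}

\subsection{The collapsed network stays affine}

With the numbers $s_j$ of \hyp5, we measure the distance to the collapsed state by
\[
d(\theta)=\max\Big(|c|,\ \max_j\frac{|\theta_j-(0,s_je^\perp)|}{|s_j|}\Big).
\]
The next lemma must hold for unbounded training times. Its proof uses a corrector, an idea that comes from the study of processes forced onto a manifold \cite{Ka,LWA}.

\begin{lemma}\label{lem:trap}
There is $C=C(\lambda,J,\xs,q,B)$ such that the following holds. Let $d(\theta^0)\le\iota$. Let the observations be i.i.d.\ in $J\times[-\iota,\iota]$, with $\operatorname{Var}(x_0)\ge q/2$ and least squares line $\ell$. Assume that $\eta_k\le1/C$ and $\sum_k\eta_k^2\le1$, and let $\theta$ be the final parameter. Then there is an event $E$ on which $\Phi(\cdot;\theta)$ is affine on $J$, and
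\[
\P(E^c)\le C\iota,\qquad \E[d(\theta)\ind E]\le C\iota .
\]
If the schedule is $\gamma$-long, then also $\E[\sup_J|\Phi(\cdot;\theta)-\ell|^2\ind E]\le C/\gamma$.
\end{lemma}

\begin{proof}
The constant $C$ may change from line to line. Let $\nu>0$ be a small constant, fixed in Step~1. We may assume that $\iota\le\nu$, since otherwise $E=\emptyset$ will do.

\emph{Step 1: reduction to a fixed dimension.} On $J$, the function $e^\perp\cdot\bar x=(x-\xs)/\rho$ has a constant sign and is bounded away from $0$. If $d(\theta)\le3\nu$ and $\nu$ is small, neuron $j$ therefore has a constant slope $\kappa_j\in\{\lambda,1\}$ on $J$, determined by the sign of $s_j$. With $g=h\bar x\in\R^2$, the update \eqref{eq:sgd} becomes
\[
c\leftarrow c+g_2,\qquad \theta_j\leftarrow\theta_j+\kappa_j\begin{pmatrix}0&g^\top\\ g&0\end{pmatrix}\theta_j .
\]
As long as this lasts, $\theta_j^k=F_{\kappa_j}^k\theta_j^0$ for two $3\times3$ matrices $F_1^k$ and $F_\lambda^k$ that start at the identity. Let $\zeta=(c,F_1,F_\lambda)\in\R^{19}$. On the ball $|\zeta-\zeta^0|\le\nu$, we have $d(\theta)\le3\nu$. A step from this ball reads $\zeta\leftarrow\zeta+G(\zeta)g$, where $G$ is affine in $\zeta$. On $J$, the network equals $\beta(\zeta)\cdot\bar x$, with
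\[
\beta(\zeta)=(0,c)+\sum_j\kappa_ja_ju_j .
\]
This is a quadratic polynomial in $\zeta$. Its coefficients are bounded by $C$, because $\sum_j|\theta_j^0|^2\le4B$. Moreover,
\[
K(\zeta):=D\beta(\zeta)\,G(\zeta)=\begin{pmatrix}0&0\\0&1\end{pmatrix}+\sum_j\kappa_j^2\big(u_ju_j^\top+a_j^2I\big).
\]
The vector $e^\perp$ is not parallel to $(0,1)$, and $\sum_js_j^2\ge1/B$. So $K\succeq I/C$ on the ball if $\nu$ is small enough. Thus $L=GK^{-1}$ and its first two derivatives are bounded by $C$ there.

Let $k^*$ be the first time at which $|\zeta^k-\zeta^0|>\nu/2$. Let $\bar k$ be the number of steps, and put $E=\{k^*>\bar k\}$ and $\hat k=\min(k^*,\bar k)$. For small enough steps, $\zeta^{\hat k}$ is still in the ball.

\emph{Step 2: the regression error.} Write $\ell(x)=\beta^*\cdot\bar x$, $r(\zeta)=\beta(\zeta)-\beta^*$ and $\Gamma=\E[\bar x_0\bar x_0^\top]\succeq I/C$. Let $r_k=r(\zeta^k)$ and $g_k=h_k\bar x_k$, and let $\E_k$ denote expectation given the steps before $k$. We have $|\beta^*|+|r_0|\le C\iota$. For $k<\hat k$,
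\[
\E_k[g_k]=-\eta_k\Gamma r_k,\qquad |g_k|\le C\eta_k(|r_k|+\iota),\qquad r_{k+1}=r_k+K(\zeta^k)g_k+O(|g_k|^2).
\]
For small enough steps, $W_k=r_k^\top\Gamma r_k$ therefore satisfies
\begin{equation}\label{eq:energy}
\E_k[W_{k+1}]\le W_k-2\eta_k\,r_k^\top\Gamma K(\zeta^k)\Gamma r_k+C\,\E_k[|g_k|^2]\le(1-\eta_k/C)W_k+C\eta_k^2\iota^2 .
\end{equation}
Summing up to $\hat k$ and using $\sum\eta_k^2\le1$, we get
\begin{equation}\label{eq:sums}
\E\Big[|r_{\hat k}|^2+\sum_{k<\hat k}\eta_k|r_k|^2+\sum_{k<\hat k}|g_k|^2\Big]\le C\iota^2 .
\end{equation}
The bounded sequence $\bar W_k=\E[W_k\ind{k<k^*}]$ satisfies $\bar W_{k+1}\le(1-\eta_k/C)\bar W_k+C\eta_k^2$. Iterating over the last block of a $\gamma$-long schedule gives $\bar W_{\bar k}\le C\exp(-\gamma/C)+C/\gamma$. This proves the last assertion.

\emph{Step 3: the displacement.} Let $\Psi(\zeta)=\zeta-L(\zeta)r(\zeta)$. Since $LK=G$, we have
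\[
D\Psi[Gg]=Gg-LKg-(DL[Gg])\,r=-(DL[Gg])\,r .
\]
This expression is bilinear in $g$ and $r$. For $k<\hat k$, the increment $\Psi(\zeta^{k+1})-\Psi(\zeta^k)$ is therefore $O(|g_k|)$, with conditional mean $O(\eta_k|r_k|^2+\E_k[|g_k|^2])$. By \eqref{eq:sums}, the sum of the conditional means has $L^1$ norm at most $C\iota^2$, and the remaining martingale has $L^2$ norm at most $C\iota$. Since $|\Psi(\zeta)-\zeta|\le C|r(\zeta)|$, we conclude that $\E|\zeta^{\hat k}-\zeta^0|\le C\iota$. This bounds $\E[d(\theta)\ind E]$, and it bounds $\P(E^c)$ by Markov's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By the law of large numbers, for $M\ge M_0$, the empirical versions of the variances in \hyp2 and of the probabilities in \hyp3 are all at least $q/2$, with probability at least $1-\delta/4$. We condition on such paths. The only randomness left is that of the sampled indices.

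\emph{Step 1: the late dates.} Number the steps of all the late dates consecutively. Lemma~\ref{lem:collapse} applies to this sequence. In particular, the network is always $C$-Lipschitz. By \eqref{eq:cond}, its oscillation on $[\xs-\omega,\xs+\omega]$ is at most $q\eps/2$ if $C_\star$ is large. So it is either at least $q\eps/4$ on this whole interval, or at most $3q\eps/4$ on it.

The label is $0$ on the first event of \hyp3 and at least $q\eps$ on the second. Hence the event $A_k=\{|h_k|\ge\eta_kq\eps/4\}$ has probability at least $q/2$ given the past. Let $k_1$ be the first index with $\sum_{k<k_1}\eta_k^2\ge V/2$. Since $1-\exp(-t)\ge t/2$ on $[0,1]$,
\[
\E\Big[\exp\Big(-\sum_{k<k_1}\eta_k^2\ind{A_k}\Big)\Big]\le\exp(-qV/8).
\]
With probability at least $1-\exp(-qV/16)$, the sum exceeds $qV/16$, and then $D_{k_1}\ge q^3\eps^2V/256$. On this event, \eqref{eq:collapse} and \hyp5 give, for all $j$ and all $k\ge k_1$,
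\[
|\theta_j^k-(0,s_je^\perp)|\le\iota'|s_j|,\qquad
\iota'=CR\Big(\exp(-\lambda^2q^3\eps^2V/768)+\sqrt{\omega H}\Big).
\]
By \eqref{eq:cond}, $\iota'\le1$ if $C_\star$ is large. The hidden neurons then contribute $O(\iota')$ to the output, so $c^{k+1}=(1-\eta_k)c^k+\eta_k(y_k+O(\iota'))$ for $k\ge k_1$. The step sizes from $k_1$ on add up to at least $V/2-1$. At the end of the late dates, we thus have
\[
d(\theta)\le\iota:=C\big(\eps+\iota'+\exp(-V/2)\big),
\]
where $C\ge1$. Since $R\ge2$, both $\iota$ and $\exp(-qV/16)$ are as small as we wish if $\eps_\star$ is small and $C_\star$ is large.

\emph{Step 2: the early dates.} Given the paths and the previous training, the observations used at date $n_0$ are i.i.d. We apply Lemma~\ref{lem:trap} and Markov's inequality. Outside an event of probability $C\iota+\delta/(4n_0)$, the conclusions (i) and (ii) hold at date $n_0$, and the final parameter satisfies $d(\theta)\le C'\iota$, where $C'=8Cn_0/\delta$. We repeat the argument with $C'\iota$ in place of $\iota$, down to date $1$. For $\iota$ small enough, the total probability of failure is at most $\delta$. \qed

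\section{Examples}\label{sec:ex}

In both examples, $n_0=1$, $N\ge3$, $J=[-1/4,1/4]$ and $\xs=1/2$. For a small $\alpha>0$ and a set $A\subset J$ with $\P(X_1\in A)=\alpha$, the payoffs are
\begin{equation}\label{eq:payoff}
\begin{gathered}
Z_1=\eps\sqrt\alpha\,\ind{X_1\in A}+\eps\alpha^2\,\ind{X_1\in J\setminus A},\qquad Z_N=\eps\ind{X_N\in A},\\
Z_n=\eps\ind{|X_n-\xs|\le\omega}\quad\text{for }1<n<N .
\end{gathered}
\end{equation}
Almost all the value will come from holding the option when $X_1\in A$.

\subsection{A model with five states}

Let $(\xi_1,\xi_2,\xi_3)=(-1/4,1/8,1/4)$, $A=\{\xi_2\}$ and $\omega=0$. The state $X_1$ equals $\xi_2$ with probability $\alpha$, equals $-1$ with probability $\alpha^2$, and otherwise equals $\xi_1$ or $\xi_3$ with equal probabilities. The states $\xi_i$ are absorbing. From $-1$, the chain jumps to $\xs$ with probability $1/N$, and otherwise stays. From $\xs$, it jumps to $\xi_1$ or $\xi_2$ with equal probabilities.

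The continuation values at $\xi_1,\xi_2,\xi_3,\xs$ are $0,\eps,0,\eps/2$. They do not depend on the date.

\begin{theorem}\label{thm:five}
Let $\delta\in(0,1)$. There are positive constants $\alpha,\eta_\star,\eps_\star,c_\star,C_\star$, depending only on $\lambda$ and $\delta$, and for each $\eps\le\eps_\star$ there are $\gamma$ and $p_0$, such that the following holds in this model for every $N\ge3$. Assume that all steps are at most $\eta_\star$, and that the schedule of date $1$ is $\gamma$-long with $\sum_k\eta_{1,k}^2\le1$. Use the initialisation (G) or (U). For $M\ge M_0$, where $M_0$ depends neither on $p$ nor on the schedules, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] If $p\ge p_0$, then $|U^{\rm cold}-U_0|\le\delta U_0$.
\item[(ii)] If $p\ge p_0$ and $\eps^2V\le c_\star$, then $|U^{\rm warm}-U_0|\le\delta U_0$.
\item[(iii)] Let $p\ge1$. If $\eps^2V\ge C_\star$ under (U), or $\eps^2V\ge C_\star\log(2p)$ under (G), then $U^{\rm warm}\le\delta U_0$.
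\end{enumerate}
\end{theorem}

\begin{remark}
Fix a positive sequence $(\eta_k)$ bounded by $\eta_\star$, with $\sum\eta_k=\infty$ and $\sum\eta_k^2\le1$, and use a long initial segment of it at each date. Then $V\ge(N-2)\eta_0^2$. Under (U), a single option is therefore mispriced at every width, for all large $M$ and all long training runs. Under (G), the warm start needs a width at least exponential in $N$, while the cold start succeeds with a width independent of $N$. Parts (ii) and (iii) show that the critical value of $V$ under (U) is of order $\eps^{-2}$.
\end{remark}

For parts (i) and (ii), we need some properties of $\tin$ under (G) or (U). Always, $|\tin|^2\le12$. For $\mu>0$, let $\mathfrak m(\mu)$ be the sum of $|\tin_j|^2$ over the neurons such that $|u_j^{\rm in}\cdot\bar x|\le\mu|\tin_j|$ for some $x\in\{\xi_1,\xi_2,\xi_3,\xs\}$. As $p\to\infty$, the law of large numbers gives the following limits in probability.
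\begin{enumerate}
\item[(a)] $\Phi(x;\tin)\to0$ at these four points.
\item[(b)] $\mathfrak m(\mu)$ converges to a limit, which tends to $0$ with $\mu$.
\item[(c)] The matrix $K=\big(\nabla_\theta\Phi(\xi_i;\tin)\cdot\nabla_\theta\Phi(\xi_l;\tin)\big)_{i,l\le3}$ converges to a positive definite matrix.
\end{enumerate}
For (b), note that $\hat wx+\hat b\ne0$ a.s.\ at the four points. For (c), note that the support of $(\hat w,\hat b)$ contains $(\pm1,0)$. A null vector of the limit would thus be orthogonal to $1$, $\sigma(x)$ and $\sigma(-x)$. It would then be orthogonal to $1$, $x$ and $|x|$, which are linearly independent on $\{\xi_1,\xi_2,\xi_3\}$.

In the next two lemmas, $C$ depends only on $\lambda$, and all steps are at most a small constant depending only on $\lambda$. The first lemma is the usual linearisation argument \cite{DZPS,COB}.

\begin{lemma}\label{lem:learn}
For $\alpha,\delta\in(0,1)$, there is $\nu>0$ such that $\tin$ has the following property with probability tending to $1$ as $p\to\infty$. Let the observations be i.i.d.\ on three points $(\xi_i,\upsilon_i)$ with $|\upsilon_i|\le\nu$, each of probability at least $\alpha/2$. Let $|\theta^0-\tin|\le\nu$ and $\sum_k\eta_k\ge\gamma$. Then, with probability at least $1-\delta$, the final network satisfies
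\[
\max_i|\Phi(\xi_i)-\upsilon_i|\le C\delta^{-1}\exp(-\alpha\gamma/C).
\]
\end{lemma}

\begin{proof}
Let $|\theta-\tin|\le\mu^2\le1$. Suppose that neuron $j$ has different slopes at $\xi_i$ under $\theta$ and $\tin$. Then either it is counted in $\mathfrak m(\mu)$, or $|\tin_j|\le2|\theta_j-\tin_j|/\mu$. Hence
\[
|\nabla_\theta\Phi(\xi_i;\theta)-\nabla_\theta\Phi(\xi_i;\tin)|\le C\varpi,\qquad\varpi=\mu+\sqrt{\mathfrak m(\mu)} .
\]
By (b), we can fix $\mu$ so that $\varpi$ is at most a small multiple of $\alpha$, with probability tending to $1$. Take $\nu\le\mu^2/4$. By (a) and (c), we may also assume that $|\Phi(\xi_i;\tin)|\le\nu$ and $I/C\preceq K\preceq CI$.

Let $r_k\in\R^3$ be the vector of errors $\Phi(\xi_i;\theta^k)-\upsilon_i$, and let $k^*$ be the first time at which $|\theta^k-\tin|>\mu^2/2$. For $k<k^*$, we have $|r_k|\le C\mu^2$, so step $k$ stays in the ball of radius $\mu^2$. If this step uses $\xi_i$, then $h_k=-\eta_kr_k(i)$. Integrating the gradient along the step gives $r_{k+1}=r_k+h_k(K_{\cdot i}+O(\varpi))$. Therefore $W_k=r_k^\top K^{-1}r_k$ satisfies
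\[
W_{k+1}\le W_k-\eta_kr_k(i)^2+C\varpi\eta_k|r_k|^2,\qquad\text{and so}\qquad \E_k[W_{k+1}]\le(1-\alpha\eta_k/C)W_k .
\]
It follows that $\E[|r_k|\ind{k<k^*}]\le C\nu\prod_{l<k}(1-\alpha\eta_l/C)$, and then that $\E\sum_{k<k^*}|h_k|\le C\nu/\alpha$. The probability that $k^*$ is reached is thus at most $C\nu/(\alpha\mu^2)$, which is less than $\delta/2$ for small $\nu$. Markov's inequality at the final step completes the proof.
\end{proof}

\begin{lemma}\label{lem:small}
For $\nu>0$, there is $c_0>0$ such that, for each $\eps\le c_0$, $\tin$ has the following property with probability tending to $1$ as $p\to\infty$. Every sequence of steps from $\tin$ with $x_k=\xs$, $y_k\in[0,\eps]$ and $\eps^2\sum_k\eta_k^2\le c_0$ satisfies $|\theta^k-\tin|\le\nu$ for all $k$.
\end{lemma}

\begin{proof}
Let $f_k=\Phi(\xs;\theta^k)$. By (a), we may assume that $|f_0|\le\eps$. Lemma~\ref{lem:collapse} gives $|\theta_j^k|\le C|\tin_j|$ and $|h_k|\le C\eta_k$. In one step, the output of neuron $j$ at $\xs$ changes by
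\[
h_k\big(\kappa\kappa'\rho^2a_j^2+\sigma(u_j\cdot\bar x_\star)^2+O(|h_k||\theta_j|^2)\big)
\]
for some $\kappa,\kappa'\in[\lambda,1]$. So $f_{k+1}-f_k$ is $h_k$ times a number in $[0,C]$, and $f_{k+1}$ lies between $f_k$ and $y_k$. Hence $|f_k|\le\eps$ for all $k$, and $\sum_kh_k^2\le D:=4c_0$.

Put $\Delta_k=\sqrt D+\max_{l\le k}|c^l-c^0|$, and suppose that $\Delta_k\le1$. Consider a normalised neuron, with the notation of \eqref{eq:PQ} and $\omega=0$. On a time interval $[l,l']\subset[0,k]$ where $z$ keeps a strict sign, $P$ and $Q$ are multiplied by $\exp(\pm\kappa\rho(c^{l'}-c^l)+O(D))$. The neuron thus moves by $O(\Delta_k)$ on such an interval. There are two cases.

If $z$ keeps a strict sign up to time $k$, the output $\kappa\rho(P^2-Q^2)/4$ changes by $O(D)$ plus a term with the sign of $c^k-c^0$.

Otherwise, $z_lz_{l+1}\le0$ for some $l<k$, and then $|z_l|+|z_{l+1}|\le C\sqrt D$. Using the first and the last such $l$, we get $|z_0|+|z_k|\le C\Delta_k$. So the output is $O(\Delta_k)$ at times $0$ and $k$. Moreover, the neuron is counted in $\mathfrak m(\mu)$ if $C\Delta_k\le\mu$.

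Summing over the neurons and using $|f_k-f_0|\le2\eps$, we find that
\[
|c^k-c^0|\le2\eps+CD+C\,\mathfrak m(\mu)\Delta_k\qquad\text{as long as }C\Delta_k\le\mu\le1 .
\]
If $C\mathfrak m(\mu)\le1/2$, this implies $\Delta_k\le C\sqrt{c_0}$. Since $\Delta_{k+1}\le\Delta_k+\sqrt D$, induction shows that this bound holds for all $k$ when $c_0$ is small compared with $\mu^2$. The two cases then give $|\theta^k-\tin|\le C\sqrt{c_0}+C\sqrt{\mathfrak m(\mu)}$. We choose $\mu$ by (b), and then $c_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
We apply the preceding results with $\delta/4$ in place of $\delta$.

\emph{Parts (i) and (ii).} At date $1$, the labels at $\xi_1,\xi_2,\xi_3$ are $0,\eps,0$, whatever the later decisions. For large $M$, with high probability, each of these states has frequency at least $\alpha/2$ in $I_1$. The cold start begins at a fresh initialisation. In case (ii), the warm start begins within $\nu$ of $\tin$, by Lemma~\ref{lem:small}. In both cases, Lemma~\ref{lem:learn} gives $\Phi_1(\xi_2)>\eps/2>\eps\sqrt\alpha$ for $\gamma$ and $p$ large. The paths at $\xi_2$ are then held, and each receives $\eps$.

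On the other hand, $\eps\alpha\le U_0\le\E[\max_nZ_n]\le\eps(\alpha+2\alpha^2)$. By the law of large numbers, the output lies in $[\eps(\alpha-\alpha^2),\eps(\alpha+3\alpha^2)]$ with high probability. The relative error is at most $3\alpha$.

\emph{Part (iii).} For $\alpha\le1/8$, Assumptions \hyp1--\hyp4 hold with $q=1/32$. Under (U), \hyp5 holds with $B=12$ and $R=4$. Under (G), we have $\P(\min_j|\hat w_j|<t)\le pt$. Also, $\P(\frac1p\sum_j\hat w_j^2<t)\le2\P(\hat w^2<2t)$, since at least half of the terms must then be below $2t$. So, with probability at least $1-\delta/4$, \hyp5 holds with $B=B(\delta)$ and $R=C(\delta)p$. Theorem~\ref{thm:main} therefore applies in both cases.

Let $F=\{X_1\notin A,\ \max_{n\ge2}Z_n>0\}$. The rest of the proof uses only \eqref{eq:payoff}, absolute lower bounds on $\P(X_1\in J)$ and $\operatorname{Var}(X_1\mid X_1\in J)$, and the inequalities
\begin{equation}\label{eq:F}
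\P(F)\le2\alpha^2,\qquad U_0\ge\eps\alpha/2 .
\end{equation}
The labels at date $1$ lie between $0$ and $\eps(\ind{X_1\in A}+\ind F)$. For large $M$, with high probability, the normal equations thus give $\sup_J|\ell_1|\le C_1\eps\alpha$, with an absolute constant $C_1$. We choose $\gamma$ so that Theorem~\ref{thm:main}(ii) gives $\sup_J|\Phi_1-\ell_1|\le\eps\alpha$.

If $(C_1+1)\sqrt\alpha\le1$, all the paths with $X_1\in A$ are exercised at date $1$. Every path then receives at most $\eps(\sqrt\alpha\,\ind{X_1\in A}+\alpha^2+\ind F)$. For large $M$, with high probability,
\[
U^{\rm warm}\le5\eps\alpha^{3/2}\le10\sqrt\alpha\,U_0 .
\]
The conditions on $\alpha$ involve only $\delta$ and absolute constants, so $\alpha$ can be fixed before all the other constants.
\end{proof}

\subsection{An example in the Black--Scholes model}

The failure does not require atoms. Let $S$ follow the Black--Scholes model with $S_0=1$, unit volatility and zero interest rate, and let $X_n=\log S_{T_n}$.

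\begin{theorem}\label{thm:bs}
Let $\delta\in(0,1)$. There are positive constants $\eta_\star,\gamma,V_\star$ with the following property. Take any $N\ge3$ and any schedules with steps at most $\eta_\star$ and $V\ge V_\star$, such that the schedule of date $1$ is $\gamma$-long with $\sum_k\eta_{1,k}^2\le1$. Then there are exercise dates, an option of the form \eqref{eq:payoff} and a number $M_0$ such that, under (U),
\[
\P(U^{\rm warm}\le\delta U_0)\ge1-\delta\qquad\text{for all }p\ge1\text{ and }M\ge M_0 .
\]
\end{theorem}

\begin{proof}
Take $T_1=1$, which fixes the law of $X_1$. Choose $\alpha$ as in the proof of Theorem~\ref{thm:five}(iii), and an interval $A\subset J$ with $\P(X_1\in A)=\alpha$. Take $T_N=1+t$, with $t$ so small that the events $\{X_1\in A\}$ and $\{X_N\in A\}$ differ by a set of probability at most $\alpha^2$. Place the other dates in $(1,1+t/2]$.

By continuity and compactness, there is $q>0$, independent of $N$, such that
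\[
2q\le\P(X_N\in A\mid X_n=x)\le1-2q
\]
for all late $n$ and all $|x-\xs|\le1$. We decrease $q$ so that \hyp2 holds. We take $\eta_\star$, $\eps=\eps_\star$ and $C_\star$ from Theorem~\ref{thm:main}, applied with $B=12$ and $\delta/2$. We set $V_\star=C_\star\eps^{-2}\log4$ and $\gamma=(C_\star/(\eps\alpha))^2$.

Now let $\omega\to0$, with the dates and the schedules fixed. The probability of being in the money at some late date tends to $0$. So does the probability of being in the money at a further late date, given that $Z_n>0$ at a late date $n$. Hence \hyp3 and \eqref{eq:F} hold for small $\omega>0$, and so does \eqref{eq:cond} with $R=4$. We conclude as in the proof of Theorem~\ref{thm:five}(iii).
\end{proof}

\section{Conclusion}

A warm start passes on the fitted function, but also the effect of all the previous gradient noise. We have proved that this noise can remove the nonlinearity of a one-hidden-layer network of any width from the region where it is needed, and that neither more paths nor longer training with a bounded sum of squared steps restores it. In our five-state example, the quantity to keep small is the sum of the squared steps over all the late dates together. Reinitialising the network also solves the problem there.

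These are worst-case results. They use small payoffs and an in-the-money region that is narrow at the late dates and lies elsewhere at the early ones. They do not contradict the numerical prices of \cite{LL}. We leave open the cases of ADAM, of deeper networks and of the plain ReLU, as well as the behaviour of the cold start in the example of Theorem~\ref{thm:bs}. We also do not know whether a width exponential in $N$ is sufficient under Glorot's initialisation.

\end{document}
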